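# Chains, cancellation and Gaussian conditional independence under perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian conditional independence is a zero in the inverse of a principal submatrix of the covariance matrix. Leonelli (2026) found a separation rule that tells which of these zeros survive when several covariances of an ancestral graph model are changed. We give a shorter proof of this rule. A perturbation travels along chains of changed positions, and an induction on a shortest chain shows that its effect can vanish only through a cancellation among four variables of the original matrix. Faithfulness to an ancestral graph excludes this cancellation, so no intermediate conditional independence structure has to be described. The argument applies to every cancellation-free matrix and treats variances and covariances together. We also shorten the characterization of the Schur multipliers that preserve a decomposable model, by testing them on Markov chains.

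## 1 Introduction

Two components of a Gaussian vector are independent given some others when the corresponding entry vanishes in the inverse covariance matrix of the variables involved (Lauritzen, 1996). A graphical model prescribes many such zeros, spread over the inverses of many principal submatrices. A sensitivity analysis acts on the covariance matrix itself and may remove some of them (Görgen and Leonelli, 2020). To interpret the perturbed matrix one needs to know which zeros are left.

Leonelli (2026, Theorem 14) answered this question for any set of changed covariances and any matrix faithful to an ancestral graph. The changed pairs inside a statement are added as edges to an undirected graph, and their vertices are removed from the separating set. For generic sizes, the statement survives exactly when its endpoints are still separated.

The proof given there, which is the only one we know, changes one covariance at a time and follows the whole conditional independence structure. It first derives a rule for one covariance from three types of statement (Propositions 4 and 7). That rule requires a condition called cancellation-freeness, which must then be established for every intermediate structure. These structures need not be graphical. The proof therefore develops four properties of the graphs of anterior sets (Lemma 16), a four-step argument for cancellation-freeness and a further case analysis that identifies the next structure (Lemma 17).

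The tools used here are older. The entries of an inverse are sums over walks, a fact used for Gaussian models by Malioutov et al. (2006), and paths determine the pattern of an inverse as long as nothing cancels (Gilbert, 1994). The difficulty in our setting is that most entries of the matrix are fixed, so generic sizes do not rule out cancellation. Passing to margins and conditional distributions is standard in the theory of gaussoids (Boege et al., 2019). The property of graphs that we need is a form of Lemma 15 of Leonelli (2026), which we prove directly. It is close to the fact that a non-minimal d-separator can be reduced by a single vertex (Tian et al., 1998).

This paper fixes one statement and follows one shortest chain of changed positions between its endpoints. Suppose that the statement survives. Differentiating in the first size of the chain shows that two vectors with two entries have the same support. Taking the leading coefficient in that size shows that they are orthogonal for a positive definite form. Together these facts exhibit a cancellation in the unperturbed matrix. This induction and one short lemma on $G$ replace the four results listed above. They also prove more, since the induction needs no graph and allows variances to change as well.

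The same paper characterizes the Schur multipliers that preserve a statement or a decomposable model (Theorems 1 and 11). We obtain both results from one $3\times3$ determinant, which removes the induction over the junction tree. No result of Leonelli (2026) is assumed. The proofs are collected in Appendix A.

## 2 Setting and definitions

### 2.1 Conditional independence and inverses

Let $[n]=\{1,\dots,n\}$ and let $\mathrm{PD}_n$ be the set of symmetric positive definite $n\times n$ matrices. The block of $X$ with rows $A$ and columns $B$ is $X_{A,B}$, and $X_A=X_{A,A}$. Unions are sometimes written by juxtaposition.

A *statement* $s=(ij\,|\,C)$ consists of distinct $i,j\in[n]$ and a set $C\subseteq[n]\setminus\{i,j\}$. Its set of vertices is $U_s=\{i,j\}\cup C$ and its minor is $a_s(X)=\det X_{iC,jC}$, with $i$ and $j$ listed first. It *holds* for $\Sigma=(\sigma_{ab})\in\mathrm{PD}_n$ if $Y_i$ and $Y_j$ are independent given $Y_C$, for a Gaussian vector $Y$ with covariance $\Sigma$. The statements that hold form the *structure* $[\![\Sigma]\!]$. For disjoint sets, $A\perp\!\!\!\perp B\,|\,C$ is equivalent to $\operatorname{rank}\Sigma_{A\cup C,B\cup C}=|C|$ (Drton et al., 2009).

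For $U\subseteq[n]$ put $K^U=(\Sigma_U)^{-1}$. By the rank condition and Cramer's rule,

$$
s\in[\![\Sigma]\!]\iff a_s(\Sigma)=0\iff K^{U_s}_{ij}=0. \tag{1}
$$

Removing a subset $e$ from $U$ replaces $K=K^U$ by a Schur complement,

$$
K^{U\setminus e}_{ab}=K_{ab}-K_{a,e}\,(K_e)^{-1}K_{e,b}\qquad(a,b\in U\setminus e). \tag{2}
$$

### 2.2 Graphical models

An *ancestral graph* $G$ on $[n]$ has undirected, directed and bidirected edges, at most one for each pair of vertices. We call $a$ an ancestor of $b$ if a directed path, possibly of length zero, leads from $a$ to $b$. Three conditions are required. There is no directed cycle, no bidirected edge joins a vertex to one of its ancestors, and a vertex that receives an arrowhead meets no undirected edge.

A *collider* of a path is an interior vertex that receives arrowheads from both of its edges on the path. The other interior vertices are non-colliders. The path is *m-connecting* given $C$ if its non-colliders avoid $C$ and its colliders are ancestors of vertices of $C$. The set $\mathcal I(G)$ contains $(ij\,|\,C)$ when no such path joins $i$ and $j$. A matrix $\Sigma$ is *Markov* to $G$ if $\mathcal I(G)\subseteq[\![\Sigma]\!]$, and *faithful* to $G$ if equality holds.

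The *augmented graph* $G^a$ is the undirected graph that joins two vertices when some path between them in $G$ has only colliders in its interior. A vertex is *anterior* to $s$ if $U_s$ can be reached from it by following undirected edges and directed edges in their own direction. This includes the vertices of $U_s$. Let $G_s$ be the augmented graph of the subgraph induced by the vertices anterior to $s$. The one result on ancestral graphs that we quote is the augmentation criterion (Richardson and Spirtes, 2002, Section 3.6),

$$
s=(ij\,|\,C)\in\mathcal I(G)\iff C\text{ separates }i\text{ from }j\text{ in }G_s. \tag{3}
$$

For an undirected graph $G$, the model $\mathcal M(G)$ consists of the $\Sigma\in\mathrm{PD}_n$ whose inverse vanishes at all pairs of distinct non-adjacent vertices. These matrices are Markov to $G$ (Lauritzen, 1996).

**Example 1.** Let $\pi=(x_0,\dots,x_m)$ be a sequence of distinct vertices and $0<\varepsilon<1$. Let $\Sigma^\pi$ have the entry $\varepsilon^{|r-t|}$ at $(x_r,x_t)$ and agree with the identity matrix elsewhere. This is the covariance matrix of a stationary Markov chain along $\pi$, with independent variables at the other vertices. It belongs to $\mathcal M(G)$ whenever $\pi$ is a path of the undirected graph $G$.

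### 2.3 Perturbations and multipliers

A *position* is a subset of $[n]$ with one or two elements. For a pair $e=\{k,l\}$ let $E_e$ have ones at $(k,l)$ and $(l,k)$ and zeros elsewhere. For $e=\{k\}$ it has a single one, at $(k,k)$. Given a set $P$ of positions, the perturbed matrix is

$$
\Sigma(\tau)=\Sigma+\sum_{e\in P}\tau_eE_e .
$$

The vector of *sizes* $\tau\in\mathbb R^P$ is *admissible* if $\Sigma(\tau)\in\mathrm{PD}_n$. A claim holds for *generic* $\tau$ if it holds for all admissible $\tau$ outside the zero set of a non-zero polynomial, which may depend on $\Sigma$.

A *multiplier* is a symmetric matrix $\Delta=(\delta_{ab})$ with all $\delta_{ab}\ne0$ and all $\delta_{aa}>0$. It acts by the entrywise product $\Delta\circ\Sigma$ on the open set $\mathcal U_\Delta=\{\Sigma\in\mathrm{PD}_n:\Delta\circ\Sigma\in\mathrm{PD}_n\}$. It *preserves* a set $\mathcal M\subseteq\mathrm{PD}_n$ if it maps $\mathcal M\cap\mathcal U_\Delta$ into $\mathcal M$.

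## 3 Vanishing minors under perturbation

The effect of a change passes from one position to another through the non-zero entries of the inverse.

**Definition 1.** Let $i,j\in U$. A *chain of length* $m\ge0$ from $i$ to $j$ in $U$ is a sequence

$$
e_0=\{i\},\ e_1,\ \dots,\ e_m,\ e_{m+1}=\{j\}
$$

in which $e_1,\dots,e_m$ are positions of $P$ contained in $U$ and every block $K^U_{e_r,e_{r+1}}$, $0\le r\le m$, has a non-zero entry.

The diagonal of $K^U$ is positive, so the block of two sets that intersect is always non-zero. To conclude that a chain destroys a statement we need one condition on $\Sigma$.

**Definition 2.** A set of statements is *cancellation-free* for a pair $\{k,l\}$ if, whenever it contains $(ij\,|\,D)$ and $(ij\,|\,Dkl)$ with $k,l\notin D\cup\{i,j\}$, it contains $(ij\,|\,Dk)$ or $(ij\,|\,Dl)$.

For the structure of a matrix this is Definition 5 of Leonelli (2026). Indeed, when $(ij\,|\,D)$ holds, the partial covariances satisfy $\sigma_{ij\cdot Dk}=-\sigma_{ik\cdot D}\,\sigma_{jk\cdot D}/\sigma_{kk\cdot D}$. Hence $(ij\,|\,Dk)$ holds exactly when $(ik\,|\,D)$ or $(jk\,|\,D)$ does.

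**Theorem 3.** *Let $\Sigma\in\mathrm{PD}_n$, let $P$ be a set of positions and let $s=(ij\,|\,C)$.*

*(a) If there is no chain from $i$ to $j$ in $U_s$, then $s$ holds for $\Sigma(\tau)$ for every admissible $\tau$.*

*(b) If there is such a chain and $[\![\Sigma]\!]$ is cancellation-free for every pair of $P$, then $s$ fails for $\Sigma(\tau)$ for generic $\tau$.*

The hypothesis in (b) concerns only the unperturbed matrix. Under it, the generic perturbed structure is determined by $[\![\Sigma]\!]$ and $P$, because by (1) these determine the chains. For a single pair $e$ and $K=K^{U_s}$, there is no chain exactly when $K_{ij}=0$ and one of $K_{i,e}$, $K_{j,e}$ vanishes. When $e\subseteq U_s$ this is the screening condition in Proposition 7 of Leonelli (2026). When $e\not\subseteq U_s$ the pair is ignored and only $K_{ij}=0$ is required.

**Example 2.** Take $\Sigma^\pi$ with $\pi=(1,2,3,4)$, whose inverse is tridiagonal, and $s=(14\,|\,23)$. If only $\sigma_{12}$ or only $\sigma_{34}$ is changed, there is no chain from $1$ to $4$. If both are changed, then $\{1\},\{1,2\},\{3,4\},\{4\}$ is a chain. Accordingly $a_s(\Sigma^\pi(\tau))=\varepsilon\,\tau_{12}\tau_{34}$, in agreement with Example 16 of Leonelli (2026).

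**Example 3.** The hypothesis in (b) cannot be dropped. The matrix

$$
\Sigma=\begin{pmatrix}2&0&1&1\\0&2&1&-1\\1&1&2&0\\1&-1&0&2\end{pmatrix}
$$

has inverse $2I-\Sigma/2$, so $\{1\},\{3,4\},\{2\}$ is a chain for $P=\{\{3,4\}\}$. Yet $(12\,|\,34)$ holds at every admissible size. Here $(12\,|\,\emptyset)$ and $(12\,|\,34)$ hold for $\Sigma$, while $(12\,|\,3)$ and $(12\,|\,4)$ fail.

## 4 Graphical models

### 4.1 Several covariances

The behaviour of Example 3 is impossible for a matrix faithful to an ancestral graph.

**Lemma 4.** *For every ancestral graph $G$, the set $\mathcal I(G)$ is cancellation-free for every pair.*

It remains to read chains on the graph. Write $V(P)$ for the union of the positions of $P$, and $P_s$ for the set of those contained in $U_s$. For an undirected graph $H$, let $H+P$ be $H$ with the pairs of $P$ added as edges. For a set $W$ of vertices, let $H^W$ join two vertices when $H$ has a path between them with interior in $W$. Following Leonelli (2026), put

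$$
\mathcal I(G)^P=\bigl\{s=(ij\,|\,C):\ C\setminus V(P_s)\text{ separates }i\text{ from }j\text{ in }G_s+P_s\bigr\}.
$$

**Theorem 5.** *Let $G$ be an ancestral graph, $P$ a set of positions and $\Sigma\in\mathrm{PD}_n$ a matrix Markov to $G$. Then $\mathcal I(G)^P\subseteq[\![\Sigma(\tau)]\!]$ for every admissible $\tau$. When $\Sigma$ is faithful to $G$ and $\tau$ is generic,*

*(a) $[\![\Sigma(\tau)]\!]=\mathcal I(G)^P$;*

*(b) an off-diagonal entry of $\Sigma(\tau)^{-1}$ is non-zero exactly when its two indices are adjacent in $(G^a+P)^{V(P)}$.*

When all positions are pairs, this is Theorem 14 of Leonelli (2026). A changed variance adds no edge and only removes its vertex from the separating set.

**Example 4.** Let $G$ be $1\to3\leftarrow4\to2$. The set $\mathcal I(G)$ contains $(12\,|\,\emptyset)$ and $s=(12\,|\,34)$. As Lemma 4 requires, it contains an intermediate statement, namely $(12\,|\,4)$. A change of $\sigma_{34}$ leaves no vertex in the separating set of $s$, and $G_s$ is connected, so $s$ is lost. With unit edge coefficients and unit error variances, $a_s(\Sigma(\tau))=\tau_{34}$.

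### 4.2 Multipliers that preserve a model

A decomposable undirected graph has a *junction tree*, a tree on its maximal cliques in which those containing any given vertex form a subtree (Lauritzen, 1996). An edge $f=\{C_1,C_2\}$ of this tree partitions $[n]$ into $S_f=C_1\cap C_2$ and the sets $A_f$, $B_f$ of the other vertices that occur on the two sides of $f$. The set $S_f$ separates $A_f$ from $B_f$, so it is non-empty in a connected graph.

**Theorem 6** (Leonelli, 2026, Theorems 1 and 11). *Let $\Delta$ be a multiplier.*

*(a) Let $s=(ij\,|\,C)$ with $C\neq\emptyset$. If $\Delta_{iC,jC}$ has rank one and $\Sigma\in\mathcal U_\Delta$, then $s$ holds for both or for neither of $\Sigma$ and $\Delta\circ\Sigma$. If the rank is larger, then among the $\Sigma\in\mathcal U_\Delta$ that satisfy $s$, those for which $\Delta\circ\Sigma$ does not form a dense open subset.*

*(b) For disjoint non-empty $A,B,C$, the set of matrices satisfying $A\perp\!\!\!\perp B\,|\,C$ is preserved by $\Delta$ exactly when $\Delta_{A\cup C,B\cup C}$ has rank one.*

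*(c) For a connected decomposable graph $G$ with a given junction tree, $\mathcal M(G)$ is preserved by $\Delta$ exactly when $\Delta_{A_f\cup S_f,B_f\cup S_f}$ has rank one for every edge $f$ of the tree.*

In all three parts the matrices of Example 1 are enough to detect a block of larger rank. A path through the conditioning set forces one $2\times2$ minor of the block to vanish, so each edge of the junction tree can be treated on its own.

## 5 Discussion

The separation rule has a matrix part and a graphical part. By Theorem 3, a chain of any length can fail to destroy a statement only if the original structure contains a cancellation at a single pair. The graph serves to exclude such a cancellation and to locate the zeros of $K^U$. To obtain a rule for another class of graphs, it is enough to check these two points.

Two questions remain. For a matrix that is not cancellation-free, the absence of a chain is sufficient for survival but not necessary, and we give no complete criterion. The proof of Theorem 6(c) uses that the sets $S_f$ are cliques, so it does not settle the case of non-decomposable graphs left open by Leonelli (2026).

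## Appendix A. Proofs

### A.1 Proof of Theorem 3

For $U\subseteq[n]$ write $K=K^U$ and $F=(\Sigma(\tau)_U)^{-1}$. The entries of $F$ are rational functions of $\tau$, regular at $\tau=0$. By (1) it suffices to decide, for $i,j\in U$, whether $F_{ij}$ vanishes identically. Below, the matrices $E_e$ with $e\subseteq U$ are restricted to $U$.

(a) For small $\tau$,

$$
F=\sum_{m\ge0}(-1)^mK(NK)^m,\qquad N=\sum_{e\in P,\ e\subseteq U}\tau_eE_e. \tag{4}
$$

The $(i,j)$ entry of $KE_{e_1}K\cdots E_{e_m}K$ is a sum of products, each with one factor from every block $K_{e_r,e_{r+1}}$, where $e_0=\{i\}$ and $e_{m+1}=\{j\}$. If there is no chain, all these products vanish and $F_{ij}\equiv0$.

(b) We show by induction on $m$ that a chain of length $m$ from $i$ to $j$ in $U$ implies $F_{ij}\not\equiv0$. The claim is made for all $U$, all $i,j\in U$, equal or not, and all $P$ that satisfy the hypothesis. For $m=0$ we have $F_{ij}(0)=K_{ij}\ne0$.

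Let $m\geq1$ and suppose that $F_{ij}\equiv0$. By induction there is no shorter chain. Hence $e_1,\dots,e_m$ are distinct and

$$
K_{e_r,e_t}=0\qquad\text{whenever }t\ge r+2. \tag{5}
$$

Setting the other sizes to zero, we may assume that $P=\{e_1,\dots,e_m\}$. Put $e=e_1$ and $R=K_{e,e_2}\neq0$, and write $R_a$ for the row of $R$ indexed by $a\in e$.

*Step 1. The derivative in $\tau_e$.* Let $L$ be $F$ with $\tau_e=0$, that is, the perturbed inverse for the positions $e_2,\dots,e_m$. By (5) row $i$ of $K$ vanishes on these positions, so by (4) row $i$ of $L$ equals row $i$ of $K$. Moreover, for $a\in e$ we have $L_{aj}\not\equiv0$ if and only if $R_a\ne0$. Indeed, if $R_a\neq0$ the induction hypothesis applies to the chain $\{a\},e_2,\dots,e_{m+1}$. If $R_a=0$, then row $a$ of $K$ vanishes on all of $e_2,\dots,e_{m+1}$ by (5), so $L_{aj}\equiv0$ by (4).

Differentiating $F_{ij}\equiv0$ at $\tau_e=0$ gives $(LE_eL)_{ij}\equiv0$. For $e=\{k\}$ this reads $K_{ik}L_{kj}\equiv0$, although neither factor is zero. Hence $e$ is a pair $\{k,l\}$ and

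$$
K_{ik}L_{lj}+K_{il}L_{kj}\equiv0 .
$$

The non-zero vectors $(K_{ik},K_{il})$ and $(L_{kj},-L_{lj})$ are thus proportional over the field of rational functions. They have the same support, so

$$
K_{ia}\ne0\iff R_a\ne0\qquad(a\in e). \tag{6}
$$

*Step 2. The coefficient of $\tau_e^2$.* The pair $e$ is disjoint from the other sets of the chain. For $e_t$ with $t\ge3$ this follows from (5), because the diagonal of $K$ is positive. A vertex $a\in e\cap e_0$ would have $K_{ia}\ne0$ and $R_a=0$. A vertex $a\in e\cap e_2$ would have $K_{ia}=0$ and $R_a\ne0$. Both contradict (6).

By (5) also $i\neq j$. Put $C=U\setminus\{i,j\}$, which contains $e$. The polynomial $a_{ij|C}(\Sigma(\tau))$ is zero, and its coefficient of $\tau_e^2$ is $-a_{ij|C\setminus e}(\Sigma(\tau))$. By induction, the sequence $e_0,e_2,\dots,e_{m+1}$ is therefore not a chain in $U\setminus e$. By (2) and (5), $K^{U\setminus e}_{e_r,e_{r+1}}=K_{e_r,e_{r+1}}\neq0$ for $2\le r\le m$. It is thus the first block that vanishes,

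$$
0=K^{U\setminus e}_{i,e_2}=-K_{i,e}\,(K_e)^{-1}R. \tag{7}
$$

*Step 3. The cancellation.* Since $K_{i,e}(K_e)^{-1}\neq0$, equation (7) shows that the two rows of $R$ are linearly dependent. Choose $b\in e_2$ with $K_{e,b}\ne0$. Every column of $R$ is a multiple of this one, so by (6) the vectors $K_{i,e}$ and $K_{e,b}$ have the same support. By (7) they are orthogonal for the positive definite form $(K_e)^{-1}$, so this support is not a single vertex. Hence $K_{ia}K_{ab}\ne0$ for both $a\in e$. Now (5), (7) and (2) give

$$
K^U_{ib}=0,\qquad K^{U\setminus e}_{ib}=0,\qquad K^{U\setminus\{a\}}_{ib}=-\frac{K_{ia}K_{ab}}{K_{aa}}\ne0\quad(a=k,l).
$$

The vertices $i,b,k,l$ are distinct. With $D=U\setminus\{i,b,k,l\}$, the statements $(ib\,|\,Dkl)$ and $(ib\,|\,D)$ hold for $\Sigma$, while $(ib\,|\,Dk)$ and $(ib\,|\,Dl)$ fail. This contradicts the hypothesis for the pair $e$. ∎

### A.2 Proofs for ancestral graphs

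*Proof of Lemma 4.* Let $(ij\,|\,D)$ and $(ij\,|\,Dkl)$ belong to $\mathcal I(G)$. Suppose that there are paths $\pi_k$ and $\pi_l$ between $i$ and $j$ that are m-connecting given $Dk$ and given $Dl$, respectively. Since $\pi_k$ is not m-connecting given $D$, one of its colliders is an ancestor of $k$. So $k$ receives an arrowhead in $G$, and by symmetry so does $l$.

Since $\pi_k$ is not m-connecting given $Dkl$, it has $l$ as a non-collider. A vertex that receives an arrowhead meets no undirected edge. Hence one edge of $\pi_k$ is directed away from $l$, and the following edges keep this direction until a collider or an endpoint is reached. Thus $l$ is an ancestor of a vertex of $D\cup\{i,j,k\}$. By symmetry $k$ is an ancestor of a vertex of $D\cup\{i,j,l\}$.

As $G$ has no directed cycle, one of the two, say $k$, is an ancestor of a vertex of $D\cup\{i,j\}$. Then $(ij\,|\,D)$ and $(ij\,|\,Dk)$ have the same anterior vertices and hence the same graph $G_s$. In this graph $D$ separates $i$ from $j$, so $Dk$ does too. By (3), this contradicts the existence of $\pi_k$. ∎

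The last paragraph is the usual argument that an ancestor can be added to a separating set, related to the ordered upward-stability of Sadeghi (2017).

*Proof of Theorem 5.* Fix $s=(ij\,|\,C)$ and $U=U_s$. For $a,b\in U$ write $a\sim b$ if $a=b$ or if $G_s$ has a path from $a$ to $b$ with no interior vertex in $U$. For $a\ne b$ the statement $(ab\,|\,U\setminus\{a,b\})$ has the same graph $G_s$ as $s$. By (1) and (3), $K^U_{ab}\neq0$ implies $a\sim b$ when $\Sigma$ is Markov to $G$, and the converse holds when $\Sigma$ is faithful.

Let $\Sigma$ be Markov and suppose that there is a chain from $i$ to $j$ in $U$. Consecutive sets of the chain contain vertices $a\sim b$. Concatenate the corresponding paths, crossing each pair by its added edge where necessary. This gives a walk from $i$ to $j$ in $G_s+P_s$ that avoids $C\setminus V(P_s)$. A statement of $\mathcal I(G)^P$ therefore has no chain, and the first claim follows from Theorem 3(a).

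(a) Let $\Sigma$ be faithful and $s\notin\mathcal I(G)^P$. Take a path from $i$ to $j$ in $G_s+P_s$ that avoids $C\setminus V(P_s)$, and list its vertices in $U$ in order. Two consecutive ones satisfy $a\sim b$ or form a pair of $P_s$. In the second case insert this pair between them. Then replace each listed vertex other than $i$ and $j$ by a position of $P_s$ that contains it. Consecutive sets of the resulting sequence contain vertices $a\sim b$, possibly equal, so the sequence is a chain. By Lemma 4 and Theorem 3(b), $s$ fails for generic $\tau$. There are finitely many statements, which proves (a).

(b) For $C=[n]\setminus\{i,j\}$ we have $G_s+P_s=G^a+P$. A path from $i$ to $j$ avoids $C\setminus V(P)$ exactly when its interior lies in $V(P)$. The claim follows from (a) and (1). ∎

### A.3 Proof of Theorem 6

The sufficiency claims and the density argument are as in Leonelli (2026). Necessity rests on the next lemma. Note that $\Sigma^\pi\in\mathcal U_\Delta$ for small $\varepsilon$, because $\Delta\circ\Sigma^\pi$ tends to a positive diagonal matrix as $\varepsilon\to0$.

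**Lemma 7.** *Let $a,b\notin S$, and let $\pi$ be a sequence of distinct vertices from $a$ to $b$ that meets $S$ exactly in $\{c,d\}$, where $d=c$ or $d$ comes immediately after $c$. If $\Delta\circ\Sigma^\pi$ satisfies $(ab\,|\,S)$ for all small $\varepsilon>0$, then $\delta_{ab}\delta_{cd}=\delta_{ad}\delta_{cb}$.*

*Proof.* The vertices of $S$ outside $\pi$ contribute positive diagonal factors to the minor. Let $p$ and $q$ be the distances along $\pi$ from $a$ to $c$ and from $d$ to $b$. Divide the row of $a$ by $\varepsilon^p$ and the column of $b$ by $\varepsilon^q$. For $c=d$ what remains is $\delta_{ab}\delta_{cc}-\delta_{ac}\delta_{cb}$. For $c\ne d$ it is

$$
\det\begin{pmatrix}\delta_{ab}\,\varepsilon&\delta_{ac}&\delta_{ad}\,\varepsilon\\ \delta_{cb}\,\varepsilon&\delta_{cc}&\delta_{cd}\,\varepsilon\\ \delta_{db}&\delta_{cd}\,\varepsilon&\delta_{dd}\end{pmatrix},
$$

whose coefficient of $\varepsilon^3$ is $-\delta_{cd}(\delta_{ab}\delta_{cd}-\delta_{ad}\delta_{cb})$. ∎

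*Proof of Theorem 6.* A block of rank one in $\Delta$ multiplies the rows and columns of the same block of $\Sigma$ by non-zero constants, which leaves its rank unchanged. This gives the first claim of (a) and sufficiency in (b).

For sufficiency in (c), let $\Sigma\in\mathcal M(G)\cap\mathcal U_\Delta$. Then $\Delta\circ\Sigma$ satisfies each $A_f\perp\!\!\!\perp B_f\,|\,S_f$, so its inverse vanishes on $A_f\times B_f$. Two non-adjacent vertices occur in disjoint subtrees, and an edge $f$ on the path between these subtrees puts one in $A_f$ and the other in $B_f$. Hence $\Delta\circ\Sigma\in\mathcal M(G)$.

For the second claim of (a), a rank larger than one gives $c,d\in C$, possibly equal, with $\delta_{ij}\delta_{cd}\ne\delta_{id}\delta_{cj}$. Let $\pi=(i,c,d,j)$, with $d$ omitted if $d=c$. Then $\Sigma^\pi$ satisfies $s$, while by Lemma 7 its image fails to do so for some small $\varepsilon$. On the matrices of $\mathcal U_\Delta$ that satisfy $s$ we have $\sigma_{ij}=\Sigma_{i,C}(\Sigma_C)^{-1}\Sigma_{C,j}$, and the other entries range over an open set. Thus $a_s(\Delta\circ\Sigma)$ is a rational function of these entries that is not identically zero. It is therefore non-zero on a dense open subset.

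For necessity in (b), let $S=C$ and let $H$ be the union of the complete graphs on $A\cup S$ and $B\cup S$. In (c), let $H=G$ and $(A,B,S)=(A_f,B_f,S_f)$. In both cases $H$ is connected, $S$ is a non-empty clique that separates $A$ from $B$, and some $a_0\in A$ and $b_0\in B$ are adjacent to all of $S$. In (c) these two vertices are taken from the maximal cliques at the ends of $f$. For every path $\pi$ of $H$ the matrix $\Sigma^\pi$ lies in the preserved set, so its image satisfies $A\perp\!\!\!\perp B\,|\,S$ for small $\varepsilon$.

Given $a\in A$, follow a path from $a$ to $S$ up to its first vertex $c\in S$. Continue it through any $d\in S$, possibly $c$ itself, to $b_0$. Lemma 7 gives $\delta_{ab_0}\delta_{cd}=\delta_{ad}\delta_{cb_0}$ for all $d\in S$, so the rows $\Delta_{a,S}$ and $\Delta_{c,S}$ are proportional. For $a=a_0$ every $c\in S$ can be used. Hence $\Delta_{A\cup S,S}$ has rank one, and by symmetry so has $\Delta_{S,B\cup S}$.

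These two blocks overlap in $\Delta_S$, so there are non-zero $u_x$, $v_y$ with $\delta_{xy}=u_xv_y$ on both. Finally, any $a\in A$ and $b\in B$ are joined in $H$ by a path that meets $S$ only in vertices $c,d$ that are equal or consecutive, because $S$ is a clique. Lemma 7 gives $\delta_{ab}=\delta_{ad}\delta_{cb}/\delta_{cd}=u_av_b$. Thus $\Delta_{A\cup S,B\cup S}=uv^\top$. ∎
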